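\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\SL}{\mathcal{S}_{\lambda}(\bm{A},\bm{b})}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bT}{\bm{T}}
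\newcommand{\bI}{\bm{I}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}

\title{The Semidefinite Size of Spectral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a semidefinite program must be to express convex linear inequality constraints on the ordered eigenvalues of an $n$-by-$n$ symmetric matrix. The textbook formulation uses about $2n$ matrix inequalities of order $n$, whereas for diagonal matrices $O(n\log n)$ additional linear inequalities suffice. We prove that the textbook formulation is optimal in the worst case, up to a constant factor. For an explicit set with fewer than $n/2$ eigenvalue constraints, every exact formulation has semidefinite blocks of total order $\Omega(n^2)$ containing $\Omega(n^3)$ entries. The same holds for the matrix majorization cone and for the joint epigraph of the Ky Fan norms. No symmetry of the formulation is assumed, and linear and second-order cone constraints may be used free of charge.
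\end{abstract}

\section{Introduction}
Convex constraints on eigenvalues usually reach a solver as linear matrix inequalities, and the size of those inequalities limits the problems that can be solved. A general family of eigenvalue constraints was proposed by Garner, Lerman and Zhang \cite{GLZ}, who studied the model
\begin{align}\label{eqn:SCO}\tag{SCO-Eig}
\min&\; f(\bX)\\
\text{s.t.}&\; \bm{A}\lambda(\bX)\le \bm{b}\nonumber\\
&\; \bX\in\Symn.\nonumber
\end{align}
Here $\bm A\in\R^{m\times n}$, and $\lambda(\bX)$ lists the eigenvalues of the symmetric matrix $\bX$ from largest to smallest. They showed that the feasible set $\SL$ is convex when every row of $\bm A$ is nonincreasing. In \cite{GLZ2} they added linear equations on the entries of $\bX$ to obtain a generalization of semidefinite programming.

We ask how much more the convex case of this model costs than the single constraint $\bX\succeq\bm 0$. The known way to rewrite it as a semidefinite program spends two blocks of order $n$ on each partial sum
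\[
S_k(\bX):=\lambda_1(\bX)+\cdots+\lambda_k(\bX).
\]
All of these sums come from the same eigenvectors, so one might expect them to be able to share their blocks. We prove that sharing cannot save more than a constant factor. We measure formulations as follows.

\begin{definition}\label{def:form}
A \emph{formulation} of a convex set $\cC$ is a description
\[
\cC=\{\bx \;|\; \cL(\bx,\bu)\in\cK \text{ for some } \bu\},\qquad
\cK=\mathcal S_+^{N_1\times N_1}\times\cdots\times\mathcal S_+^{N_q\times N_q}\times\mathcal Q,
\]
where $\cL$ is a real affine map and $\mathcal Q$ is a finite product of second-order cones $\{(t,\bm z)\in\R\times\R^d\;|\;t\ge\|\bm z\|\}$ with $d\ge0$. Its \emph{order} is $\sum_\nu N_\nu$, and its \emph{number of entries} is $\sum_\nu N_\nu^2$.
\end{definition}

The case $d=0$ is a linear inequality. Auxiliary variables, linear constraints and second-order cone constraints are therefore not counted. In particular, a lower bound on the order is a lower bound on the usual semidefinite extension complexity.

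\subsection{Literature Review}
The semidefinite description of $S_k$ is classical \cite{Alizadeh,OW}. Ben-Tal and Nemirovski \cite[Section 4.2]{BN} use all the partial sums together to represent symmetric functions of the eigenvalues. Sanyal and Saunderson \cite{SS} studied the resulting class of \emph{spectral polyhedra}. They proved that representations without auxiliary variables can require size $n!$. With auxiliary variables they obtained size $M+2n^2-2n-2$ for $M$ orbits of facets. Their work is the closest to ours.

For vectors, the corresponding quadratic construction is wasteful. Goemans \cite{Goemans} used sorting networks to describe the permutahedron with $O(n\log n)$ inequalities, and Kaibel and Pashkovich \cite{KP} extended this to the convex hull of the permutations of any polytope of sorted vectors. Quadratic size is necessary for the permutahedron if the linear formulation is required to be symmetric \cite{Pashkovich}. Thus lower bounds that assume symmetry do not settle our question.

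General lower bounds start from the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}; see \cite{FGPST} for a survey. The bounds based on dimension, algebraic degree or chains of faces are at most linear in $n$ for the sets considered here. Arguments based on neighborliness \cite{Averkov,FawziSOC} bound the largest block, which has order $n$ in the textbook formulation. The methods of \cite{LRS} give strong bounds for hard combinatorial polytopes, but the diagonal sections of our sets have near-linear formulations. For the permutahedron, the recent paper \cite{Bhardwaj} records the semidefinite lower bound $n+1$. To our knowledge, no superlinear bound was known for a convex set $\SL$ with $O(n)$ rows.

\subsection{Contributions: A Quadratic Lower Bound}
Our main result, Theorem \ref{thm:main}, shows that the costs of different partial sums add up. For any $K\subseteq\{1,\ldots,n-1\}$, every formulation of the system $S_k(\bX)\le s_k$, $k\in K$, in the variables $(\bX,\bm s)$ has order at least
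\[
(\sqrt2-1)\sum_{k\in K}\sqrt{k(n-1-k)}.
\]
The textbook order is $2n|K|$. The two bounds agree up to a constant factor whenever a fixed proportion of the ratios $k/n$ stay away from $0$ and $1$. We also obtain such bounds for fixed right-hand sides. It follows that the worst-case order of a convex instance of \eqref{eqn:SCO} is $\Theta(n^2)$, and the worst-case number of entries is $\Theta(n^3)$.

The proof differentiates a factorization at a generic complete flag of subspaces. The first derivatives form a four-way array, which can be flattened into a matrix in three ways. Exactness of the formulation makes one flattening have large rank. The second derivatives bound the ranks of the other two flattenings, on any part of a block that different partial sums share. An inequality among the three ranks then shows that the shared parts contribute little.

The idea of choosing a semialgebraic factorization and examining it at a smooth point comes from the non-representability proofs of Scheiderer \cite{Scheiderer} and Fawzi \cite{FawziSep}. The inequality among the three ranks was conjectured in quantum information theory by Cadney, Huber, Linden and Winter \cite{CHLW} and proved by Song, Chen, Sun and Hu \cite{SCSH}. We include a short proof of it.

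\subsection{Organization}
Section \ref{sec:sets} introduces the constraint sets and the slack function they have in common. Section \ref{sec:factor} turns a formulation into a smooth local factorization. Section \ref{sec:block} bounds the contribution of a single semidefinite block, and Section \ref{sec:main} derives the main results. Section \ref{sec:conclusion} lists what remains open. The rank inequality is proved in the Appendix.

We write $[k]:=\{1,\ldots,k\}$. Vectors and matrices are set in bold, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The orthogonal projector onto a subspace $V\subseteq\R^n$ is $\bP_V$. The set $\cG_k$ of $k$-dimensional subspaces is identified with the smooth algebraic manifold of rank-$k$ projectors. Two subspaces are \emph{nested} if one contains the other. We use Ky Fan's formula $S_k(\bX)=\max_{V\in\cG_k}\langle\bP_V,\bX\rangle$.

\section{The Eigenvalue Constraint Sets}\label{sec:sets}
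For $K\subseteq[n-1]$, define the joint epigraph and the majorization cone
\begin{align*}
\cE_K&:=\{(\bX,\bm s)\in\Symn\times\R^K\;|\;S_k(\bX)\le s_k,\ k\in K\},\\
\cM&:=\Big\{(\bX,\by)\;\Big|\;y_1\ge\cdots\ge y_n,\ \Tr\bX=\sum_{i=1}^n y_i,\ S_k(\bX)\le\sum_{i=1}^k y_i,\ k\in[n-1]\Big\}.
\end{align*}
We first recall the known upper bounds.

\begin{fact}[\cite{BN,SS}]\label{fact:upper}
$\cE_K$ has a formulation with $2|K|$ blocks of order $n$. The cone $\cM$ and every convex set $\SL$ have formulations with $2(n-1)$ blocks of order $n$.
\end{fact}
\begin{proof}
By \cite[Section 4.2]{BN}, $S_k(\bX)\le s$ holds if and only if there are $\bm Z$ and $t$ with
\[
\bm Z\succeq\bm0,\qquad \bm Z\succeq\bX-t\bI,\qquad kt+\Tr\bm Z\le s.
\]
This gives the claims for $\cE_K$ and $\cM$. If $(\bX,\by)\in\cM$, then $\lambda(\bX)$ is a convex combination of permutations of $\by$, so $\bX$ is a convex combination of matrices with spectrum $\by$. Hence a convex $\SL$ equals $\{\bX\;|\;(\bX,\by)\in\cM,\ \bm A\by\le\bm b\text{ for some }\by\}$.
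\end{proof}

The following instance of \eqref{eqn:SCO} will match this bound.

\begin{example}\label{ex:spread}
Let $p=\lfloor n/2\rfloor$ and $K\subseteq[p-1]$, and define
\[
\cT_K:=\Big\{\bX\in\Symn\;\Big|\;\sum_{i=1}^k\big(\lambda_i(\bX)-\lambda_{n+1-i}(\bX)\big)\le k(n-k),\ k\in K\Big\}.
\]
These constraints ask that the spectrum be no more spread out than $(n,n-1,\ldots,1)$. Each row of $\bm A$ has the form $(1,\ldots,1,0,\ldots,0,-1,\ldots,-1)$. The left-hand side is $S_k(\bX)+S_k(-\bX)$, so $\cT_K$ is convex and has a formulation with $4|K|$ blocks of order $n$.
\end{example}

We treat all three sets through one function on pairs of subspaces,
\[
\sigma(V,W):=\min\{\dim V,\dim W\}-\langle\bP_V,\bP_W\rangle .
\]
It is symmetric, and it equals $\|(\bI-\bP_W)\bP_V\|_F^2$ when $\dim V\le\dim W$. Thus $\sigma\ge0$, with equality exactly for nested pairs.

\begin{definition}
A convex set $\cC$ \emph{realizes} $(n,K)$ if there are points $\bx_W\in\cC$ and affine functions $\ell_V$, nonnegative on $\cC$, such that $\ell_V(\bx_W)=\sigma(V,W)$. Here $V$ and $W$ range over the subspaces of $\R^n$ with $\dim V\in K$ and $\dim W\in[n-1]$.
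\end{definition}

\begin{fact}\label{fact:realize}
$\cE_K$ realizes $(n,K)$, $\cM$ realizes $(n,[n-1])$, and $\cT_K$ realizes $(p,K)$.
\end{fact}
\begin{proof}
Write $k=\dim V$ and $l=\dim W$. In each case $\ell_V$ will be nonnegative by Ky Fan's formula.

For $\cE_K$, take $\bx_W=(\bP_W,(\min\{j,l\})_{j\in K})$ and $\ell_V=s_k-\langle\bP_V,\bX\rangle$. For $\cM$, take $\bx_W=(\bP_W,\lambda(\bP_W))$ and $\ell_V=y_1+\cdots+y_k-\langle\bP_V,\bX\rangle$.

For $\cT_K$, let $V,W\subseteq\R^p$. Put $\mu_i=2i-n-1+\bm 1_{\{i\le l\}}$ for $i\in[p]$, and let
\[
\bX_W=\bP_W\oplus\bm0_{n-2p}\oplus\Diag(\mu_p,\ldots,\mu_1).
\]
Since $\mu_1<\cdots<\mu_p\le0$, we have $\lambda_i(\bX_W)=\bm1_{\{i\le l\}}$ and $\lambda_{n+1-i}(\bX_W)=\mu_i$ for $i\in[p]$. Their difference is $n+1-2i$, so $\bX_W$ satisfies every constraint with equality. Take
\[
\ell_V(\bX)=k(n-k)-\langle\bP_V\oplus\bm0_{n-p},\bX\rangle+\sum_{i=1}^kX_{n+1-i,\,n+1-i}.
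\]
Since $\mu_1+\cdots+\mu_k=\min\{k,l\}-k(n-k)$, we obtain $\ell_V(\bX_W)=\sigma(V,W)$.
\end{proof}

\section{General Factorization Conditions}\label{sec:factor}
We now extract from an arbitrary formulation some maps that can be differentiated. We use two standard facts of semialgebraic geometry \cite[Chapters 6 and 7]{vdD}. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic map on $\cG_k$ is $C^2$ on a dense open subset.

\begin{theorem}\label{thm:factor}
Suppose $\cC$ realizes $(n,K)$ and has a formulation with blocks of orders $N_1,\ldots,N_q$. Then $\R^n$ has an orthonormal basis $\be_1,\ldots,\be_n$ with the following property, where $E_k:=\spn\{\be_1,\ldots,\be_k\}$. For each $\nu\in[q]$ there are $C^2$ maps $\bF_\nu,\bG_\nu$ with values in $\mathcal S^{N_\nu\times N_\nu}$, defined near $E_k$ in $\cG_k$ for every $k\in[n-1]$, such that
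\begin{equation}\label{eqn:nested}
\bF_\nu(W)\bG_\nu(V)=\bm0\quad\text{whenever $V$ and $W$ are nested.}
\end{equation}
Moreover, for every $k\in K\cap[n-2]$ and all $V\in\cG_k$ near $E_k$,
\begin{equation}\label{eqn:exact}
\sigma(V,E_{k+1})=\sum_{\nu=1}^q\|\bF_\nu(E_{k+1})\bG_\nu(V)\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a factorization.} We follow \cite{GPT}. Let $\cF$ be the smallest face of $\cK$ containing all feasible values of $\cL$. Some feasible value lies in the relative interior of $\cF$. Each factor of $\cF$ is zero or is isometric to a semidefinite or second-order cone, so $\cF$ is self-dual within its span.

Consider minimizing $\ell_V(\bx)$ subject to $\cL(\bx,\bu)\in\cF$, over the affine space on which $\cL(\bx,\bu)\in\spn\cF$. Slater's condition holds, and the minimum is $\ell_V(\bx_V)=0$. Conic duality gives $\mathsf b(V)\in\cF$ such that $\ell_V(\bx)=\langle\cL(\bx,\bu),\mathsf b(V)\rangle$ on that affine space. Choose $\bu_W$ with $\mathsf a(W):=\cL(\bx_W,\bu_W)\in\cK$. Then
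\begin{equation}\label{eqn:factor}
\sigma(V,W)=\langle\mathsf a(W),\mathsf b(V)\rangle,\qquad \mathsf a(W),\mathsf b(V)\in\cK .
\end{equation}

\emph{Step 2: smoothness.} Choose finitely many $W_i$ such that the $\mathsf a(W_i)$ span all values of $\mathsf a$. The sets
\[
\{\mathsf b\in\cK\;|\;\langle\mathsf a(W_i),\mathsf b\rangle=\sigma(V,W_i)\text{ for all }i\}
\]
are nonempty and form a semialgebraic family in $V$. Any selection from them satisfies \eqref{eqn:factor}, so we may take $\mathsf b$ to be semialgebraic. Repeating the argument with the roles exchanged makes $\mathsf a$ semialgebraic too. Set $\mathsf b=0$ on $\cG_k$ for $k\notin K$.

Let $\bF_\nu$ and $\bG_\nu$ be the positive semidefinite square roots of the $\nu$-th blocks of $\mathsf a$ and $\mathsf b$. They are semialgebraic, and block $\nu$ contributes $\|\bF_\nu(W)\bG_\nu(V)\|_F^2$ to \eqref{eqn:factor}. Every factor of $\cK$ makes a nonnegative contribution, so every contribution vanishes on nested pairs. This proves \eqref{eqn:nested}.

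Each $\cG_k$ has a dense open subset $\mathcal U_k$ on which all these maps are $C^2$. We remove from it the boundaries of the zero sets of the second-order cone components of $\mathsf a$ and $\mathsf b$. Near any remaining point, each such component is identically zero or nowhere zero. The map sending an orthogonal matrix to the span of its first $k$ columns is continuous and open. The preimages of the sets $\mathcal U_k$ are therefore dense and open, so they intersect. This gives a basis with $E_k\in\mathcal U_k$ for all $k$.

\emph{Step 3: the second-order cones contribute nothing.} Fix $k\in K\cap[n-2]$ and one factor of $\mathcal Q$. We show that its contribution vanishes for all $(V,W)$ near $(E_k,E_{k+1})$. We may assume its components of $\mathsf a(W)$ and $\mathsf b(V)$ are nowhere zero there. They are then positive multiples of $(1,\bm w(W))$ and $(1,\bm v(V))$, where $\bm w,\bm v$ are $C^2$ and have norm at most one. If $V\subset W$, then $\langle\bm w,\bm v\rangle=-1$, so $\bm v(V)=-\bm w(W)$ is a unit vector. (For $d=0$ this case cannot occur.)

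It follows that $\bm v$ is constant as $V$ moves inside a fixed $W$. The differential of $\bm v$ at $V$ therefore vanishes on the subspace $\operatorname{Hom}(V,W/V)$ of the tangent space $\operatorname{Hom}(V,\R^n/V)$. As $W\supset V$ varies near $E_{k+1}$, the lines $W/V$ span $\R^n/V$. Hence $\bm v$ is a constant unit vector near $E_k$. Every $W$ near $E_{k+1}$ contains some $V$ near $E_k$, so $\bm w$ is the opposite constant vector. The contribution is thus identically zero, and \eqref{eqn:exact} follows.
\end{proof}

\section{Bounding the Contribution of a Single Block}\label{sec:block}
In this section $\bF$ and $\bG$ are any two $C^2$ maps into $\mathcal S^{N\times N}$, defined near $E_1,\ldots,E_{n-1}$, that satisfy \eqref{eqn:nested}. For $k\in[n-2]$, let
\[
d_k:=\text{the rank of the differential of }V\mapsto\bF(E_{k+1})\bG(V)\text{ at }V=E_k .
\]
This is the number of independent directions in which the block detects $V$ leaving $E_{k+1}$. Trivially $\sqrt{d_k}\le N$ for each $k$. We will show that the sum of all the $\sqrt{d_k}$ is still $O(N)$.

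\subsection{Derivatives Along the Flag}
Write $\bF^l=\bF(E_l)$ and $\bG^k=\bG(E_k)$. For $i,j\in[n]$, let $\bT_{ij}(t)=\bI+t\be_j\be_i^\top$, which adds $t\be_j$ to $\be_i$ and fixes the other basis vectors. Define
\[
\bF^l_{ij}:=\frac{d}{dt}\Big|_{t=0}\bF(\bT_{ij}(t)E_l),\qquad
\bG^k_{ij}:=\frac{d}{dt}\Big|_{t=0}\bG(\bT_{ij}(t)E_k),\qquad
\bO^{lk}_{ij}:=\bF^l\bG^k_{ij}.
\]
For small $t$, the map $\bT_{ij}(t)$ moves $E_k$ only if $i\le k<j$. Hence $\bG^k_{ij}=\bm0$ unless $i\le k<j$, and $\bF^l_{ij}=\bm0$ unless $i\le l<j$. The velocities of these curves span the tangent space of $\cG_k$, so
\begin{equation}\label{eqn:dk}
d_k=\dim\spn\{\bO^{k+1,k}_{ij}\;|\;i,j\in[n]\}.
\end{equation}

\begin{fact}\label{fact:identities}
Let $k,l\in[n-1]$ and $i,j\in[n]$, and let $\delta$ be the Kronecker delta.
\begin{enumerate}
\item[(a)] $\bF^l\bG^k=\bm0$ and $\bO^{lk}_{ij}=-\bF^l_{ij}\bG^k$.
\item[(b)] If $k<c'\le c\le l$, then $\bF^l_{cj}\bG^k_{ic'}=-\delta_{cc'}\,\bO^{lk}_{ij}$.
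\item[(c)] If $l<c'\le c\le k$, then $\bF^l_{ic'}\bG^k_{cj}=\delta_{cc'}\,\bO^{lk}_{ij}$.
\end{enumerate}
\end{fact}
\begin{proof}
For every $\bT$ near $\bI$, the subspaces $\bT E_l$ and $\bT E_k$ are nested, so
\begin{equation}\label{eqn:moving}
\bF(\bT E_l)\,\bG(\bT E_k)=\bm0 .
\end{equation}
Taking $\bT=\bT_{ij}(t)$, the value and the derivative at $t=0$ give (a).

In (b), both sides vanish if $i>k$. By (a), both also vanish if $j\le l$. So assume $i\le k$ and $j>l$, and take $\bT=\bT_{cj}(\tau)\bT_{ic'}(t)$. Then $\bT E_l=\bT_{cj}(\tau)E_l$, while $\bT E_k$ is obtained from $E_k$ by replacing $\be_i$ with
\[
\be_i+t\be_{c'}+\delta_{cc'}\,\tau t\,\be_j .
\]
Let $\bm\Gamma(t,u)$ be the value of $\bG$ when $\be_i$ is replaced with $\be_i+t\be_{c'}+u\be_j$. Differentiating \eqref{eqn:moving} in $\tau$ at $\tau=0$ gives
\[
\bF^l_{cj}\,\bm\Gamma(t,0)+\delta_{cc'}\,t\,\bF^l\,\partial_u\bm\Gamma(t,0)=\bm0 .
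\]
Differentiating in $t$ at $t=0$ gives $\bF^l_{cj}\bG^k_{ic'}+\delta_{cc'}\bF^l\bG^k_{ij}=\bm0$, which is (b).

The matrices are symmetric, so \eqref{eqn:nested} also holds with $\bF$ and $\bG$ exchanged. Under the hypothesis of (c), part (b) for the exchanged pair reads $\bG^k_{cj}\bF^l_{ic'}=-\delta_{cc'}\bG^k\bF^l_{ij}$. Transposing and applying (a) proves (c).
\end{proof}

\subsection{Three Ranks}
Let $\cX_l,\cY_k\subseteq\R^N$ be the column spaces of $\bF^l$ and $\bG^k$. Put $\cX=\sum_l\cX_l$ and $\cY=\sum_k\cY_k$. We write $\cX_{<c}$, $\cX_{\ge c}$, $\cY_{<c}$ and $\cY_{\ge c}$ for the partial sums, with an empty sum equal to $\{\bm0\}$. By Fact \ref{fact:identities}(a), $\cX$ and $\cY$ are orthogonal, so
\begin{equation}\label{eqn:orth}
\dim\cX+\dim\cY\le N .
\end{equation}
For $\bx=\sum_l\bF^l\bm\xi_l$ and $\by=\sum_k\bG^k\bm\eta_k$, define
\[
\omega_{ij}(\bx,\by):=\sum_{l,k}\bm\xi_l^\top\bO^{lk}_{ij}\bm\eta_k
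=\bx^\top\sum_k\bG^k_{ij}\bm\eta_k
=-\Big(\sum_l\bF^l_{ij}\bm\xi_l\Big)^{\!\top}\by .
\]
The second expression shows that the value does not depend on how $\bx$ is represented, and the third shows the same for $\by$. Hence each $\omega_{ij}$ is a well-defined bilinear form on $\cX\times\cY$.

Given subspaces $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$, let $\bx$ and $\by$ run over finite spanning sets of them. The numbers $\omega_{ij}(\bx,\by)$ can be arranged into a matrix in three ways. We name the resulting ranks as follows.
\begin{center}
\begin{tabular}{c|c|c}
rank & rows indexed by & columns indexed by\\ \hline
$D(\cX',\cY')$ & $(\bx,\by)$ & $(i,j)$\\
$R(\cX',\cY')$ & $(\bx,j)$ & $(\by,i)$\\
$R'(\cX',\cY')$ & $(\bx,i)$ & $(\by,j)$
\end{tabular}
\end{center}
These ranks do not depend on the spanning sets, and they do not increase when $\cX'$ or $\cY'$ shrinks. The rank $D$ is the dimension of the span of the restricted forms, so \eqref{eqn:dk} says that $d_k=D(\cX_{k+1},\cY_k)$. Proposition \ref{prop:rank} in the Appendix gives
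\begin{equation}\label{eqn:rank}
D(\cX',\cY')\le R(\cX',\cY')\,R'(\cX',\cY').
\end{equation}
The second derivatives control the two ranks on the right.

\begin{fact}\label{fact:budget}
For $c\in[n]$, let $r_c=R(\cX_{\ge c},\cY_{<c})$ and $r'_c=R'(\cX_{<c},\cY_{\ge c})$. Then
\[
\sum_{c=1}^n r_c\le N\qquad\text{and}\qquad\sum_{c=1}^n r'_c\le N .
\]
\end{fact}
\begin{proof}
The terms with $c=1$ and $c=n$ are zero. For the other values of $c$, let $\bm H_c$ be the vertical stack of the matrices $\bF^l_{cj}$ over $l\ge c$ and $j\in[n]$. Let $\bm J_c$ be the horizontal concatenation of the matrices $\bG^k_{ic}$ over $k<c$ and $i\in[n]$.

By Fact \ref{fact:identities}(b), $\bm H_c\bm J_{c'}=\bm0$ when $c'<c$. By the same fact, $-\bm H_c\bm J_c$ has the block $\bO^{lk}_{ij}$ in position $((l,j),(k,i))$. This is the matrix defining $r_c$, with the columns of the $\bF^l$ and $\bG^k$ as spanning sets. The matrix $(\bm H_c\bm J_{c'})_{c,c'}$ is therefore block triangular, and its rank is at least $\sum_c r_c$. It factors through $\R^N$, so its rank is at most $N$.

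For the second inequality, stack the matrices $\bF^l_{ic}$ over $l<c$ and $i\in[n]$, and concatenate the matrices $\bG^k_{cj}$ over $k\ge c$ and $j\in[n]$. By Fact \ref{fact:identities}(c), the matrix of products is again block triangular, and its diagonal blocks have ranks $r'_c$.
\end{proof}

\begin{theorem}\label{thm:block}
$\displaystyle\sum_{k=1}^{n-2}\sqrt{d_k}\le(1+\sqrt2)\,N$.
\end{theorem}
\begin{proof}
Fix $k\in[n-2]$ and consider the shared subspaces
\[
\cX^\circ=\cX_{k+1}\cap\cX_{<k},\qquad \cY^\circ=\cY_k\cap\cY_{\ge k+2}.
\]
Put $\alpha_k=\dim(\cX_{k+1}/\cX^\circ)$ and $\beta_k=\dim(\cY_k/\cY^\circ)$. The bilinear forms on $\cX_{k+1}\times\cY_k$ that vanish on both $\cX^\circ\times\cY_k$ and $\cX_{k+1}\times\cY^\circ$ form a space of dimension $\alpha_k\beta_k$. Restricting the span of the $\omega_{ij}$ to these two products therefore gives
\[
d_k\le D(\cX^\circ,\cY_k)+D(\cX_{k+1},\cY^\circ)+\alpha_k\beta_k .
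\]
Both products lie in $\cX_{\ge k+1}\times\cY_{<k+1}$, so $R\le r_{k+1}$ on each. The first also lies in $\cX_{<k}\times\cY_{\ge k}$, so $R'\le r'_k$ there. The second also lies in $\cX_{<k+2}\times\cY_{\ge k+2}$, so $R'\le r'_{k+2}$ there. By \eqref{eqn:rank},
\begin{equation}\label{eqn:key}
d_k\le r_{k+1}\,(r'_k+r'_{k+2})+\alpha_k\beta_k .
\end{equation}
Next,
\[
\alpha_k=\dim(\cX_{k+1}+\cX_{<k})-\dim\cX_{<k}\le\dim\cX_{<k+2}-\dim\cX_{<k},
\]
and similarly $\beta_k\le\dim\cY_{\ge k}-\dim\cY_{\ge k+2}$. These bounds telescope, giving $\sum_k\alpha_k\le2\dim\cX$ and $\sum_k\beta_k\le2\dim\cY$. Take square roots in \eqref{eqn:key}, sum over $k$, and apply the Cauchy--Schwarz inequality. With Fact \ref{fact:budget} and \eqref{eqn:orth}, we obtain
\begin{align*}
\sum_k\sqrt{d_k}
&\le\sum_k\sqrt{r_{k+1}(r'_k+r'_{k+2})}+\sum_k\sqrt{\alpha_k\beta_k}\\
&\le\sqrt{N\cdot2N}+2\sqrt{\dim\cX\,\dim\cY}\;\le\;(\sqrt2+1)N.\qedhere
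\end{align*}
\end{proof}

\section{Optimal Sizes of Spectral Formulations}\label{sec:main}
Theorem \ref{thm:block} limits what each block can detect, while an exact formulation must detect every direction. Combining the two gives our main result.

\begin{theorem}\label{thm:main}
If $\cC$ realizes $(n,K)$, then the block orders of every formulation of $\cC$ satisfy
\[
\sum_{\nu=1}^qN_\nu\ge(\sqrt2-1)\sum_{k\in K}\sqrt{k(n-1-k)},\qquad
\sum_{\nu=1}^qN_\nu^2\ge(\sqrt2-1)^2\sum_{k\in K}k(n-1-k).
\]
In particular, both bounds hold for $\cC=\cE_K$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:factor} and use its basis as coordinates. Let $d_{\nu k}$ be the number $d_k$ for block $\nu$. Fix $k\in K\cap[n-2]$, and let $\bM$ be a matrix supported on the rows $j\ge k+2$ and the columns $i\le k$. These matrices form a space of dimension $k(n-1-k)$.

For $V_t=(\bI+t\bM)E_k$ we have $\bP_{V_t}=\bP_{E_k}+t(\bM+\bM^\top)+O(t^2)$. Hence $\sigma(V_t,E_{k+1})=t^2\|\bM\|_F^2+O(t^3)$. Comparing the coefficients of $t^2$ in \eqref{eqn:exact} gives
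\[
\|\bM\|_F^2=\sum_{\nu=1}^q\Big\|\frac{d}{dt}\Big|_{t=0}\bF_\nu(E_{k+1})\bG_\nu(V_t)\Big\|_F^2 .
\]
The $\nu$-th derivative is a linear function of $\bM$ of rank at most $d_{\nu k}$, and by this identity the $q$ functions have no common kernel. Thus
\[
k(n-1-k)\le\sum_{\nu=1}^q d_{\nu k}.
\]
The index $k=n-1$ contributes zero to both sums in the statement. Theorem \ref{thm:block} now yields
\begin{align*}
\sum_{k\in K}\sqrt{k(n-1-k)}&\le\sum_\nu\sum_{k=1}^{n-2}\sqrt{d_{\nu k}}\le(1+\sqrt2)\sum_\nu N_\nu,\\
\sum_{k\in K}k(n-1-k)&\le\sum_\nu\Big(\sum_{k=1}^{n-2}\sqrt{d_{\nu k}}\Big)^2\le(1+\sqrt2)^2\sum_\nu N_\nu^2 .
\end{align*}
The last assertion follows from Fact \ref{fact:realize}.
\end{proof}

\begin{theorem}\label{thm:sizes}
Let $n\ge6$ and $p=\lfloor n/2\rfloor$.
\begin{enumerate}
\item[(a)] Every formulation of $\cM$ or of $\cE_{[n-1]}$ has order at least $n(n-2)/8$ and at least $\frac16\binom n3$ entries.
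\item[(b)] For every $m\in[p-2]$, there is a convex set $\SL$ with $m$ rows and $\bm A\in\{0,\pm1\}^{m\times n}$ whose least order lies between $mp/8$ and $4mn$.
\item[(c)] Every convex set $\SL$ has a formulation of order $2n(n-1)$ with $2n^2(n-1)$ entries. Every formulation of the instance $\cT_{[p-2]}$ has order at least $p(p-2)/8$ and at least $\frac16\binom p3$ entries.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\sum_{k=1}^{n-2}k(n-1-k)=\binom n3$. Since $\sqrt{k(n-1-k)}\le(n-1)/2$,
\begin{equation}\label{eqn:sum}
\sum_{k=1}^{n-2}\sqrt{k(n-1-k)}\ge\frac{2}{n-1}\binom n3=\frac{n(n-2)}3 .
\end{equation}
Also $(\sqrt2-1)/3>1/8$ and $(\sqrt2-1)^2>1/6$. Parts (a) and (c) follow from Theorem \ref{thm:main} and Facts \ref{fact:upper} and \ref{fact:realize}, with $p$ in place of $n$ for the lower bounds in (c).

For (b), let $K$ consist of $m$ indices $k\in[p-2]$ for which $k(p-1-k)$ is largest. By \eqref{eqn:sum}, the average of $\sqrt{k(p-1-k)}$ over $[p-2]$ is at least $p/3$, so its sum over $K$ is at least $mp/3$. The set $\cT_K$ of Example \ref{ex:spread} then satisfies both bounds.
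\end{proof}

\begin{remark}
The points and affine functions used for $\cE_K$ in Fact \ref{fact:realize} also work when $\bX$ is complex Hermitian. They work as well when $\bX\in\R^{n\times n}$ and $S_k$ is replaced by the sum of the $k$ largest singular values. Hence the joint epigraph of the Ky Fan norms also satisfies the bounds of Theorem \ref{thm:sizes}(a). Allowing complex Hermitian blocks in the formulation saves at most a factor of two in the order.
\end{remark}

\begin{remark}
Convexity, projections and linear optimization all pass from a set of eigenvalue vectors to the corresponding set of matrices. Theorem \ref{thm:sizes} shows that extension complexity does not. The sorting network construction \cite{Goemans,KP} describes the diagonal matrices in $\cT_{[p-2]}$ with $O(n\log n)$ linear inequalities, while the full set needs order $\Omega(n^2)$. The difference enters in Fact \ref{fact:identities}(b): tilting $\be_i$ toward $\be_c$, and then $\be_c$ toward $\be_j$, also tilts $\be_i$ toward $\be_j$.
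\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that rewriting a convex instance of \eqref{eqn:SCO} as a semidefinite program requires, in the worst case, blocks of total order $\Theta(n^2)$ with $\Theta(n^3)$ entries. Both quantities exceed those of the constraint $\bX\succeq\bm0$ by a factor of order $n$. The classical formulation through majorization is therefore optimal up to a constant. This supports the use of methods that work directly with the spectrum, such as those of \cite{GLZ}.

Three questions are not settled by our argument. First, the quadratic lower bound uses linearly many constraints. We do not know the least order for a single fixed constraint $\bm a^\top\lambda(\bX)\le b$ with strictly decreasing weights. Second, for $\cE_{[d]}$ with $d\ll n$, Theorem \ref{thm:main} gives $\Omega(d^{3/2}\sqrt n)$, while the textbook order is $2dn$. Third, our bounds concern exact formulations, and it would be useful to know how the least order depends on the accuracy when approximation is allowed.

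\section{Appendix}
\subsection{Proof for Section \ref{sec:block}}
Inequality \eqref{eqn:rank} is a case of the following result, conjectured in \cite{CHLW} and first proved in \cite{SCSH}. The proof below uses the maximal-rank argument of Flanders \cite{Flanders}.

\begin{proposition}\label{prop:rank}
Let $(\omega_{ij})_{i\in[a],\,j\in[b]}$ be bilinear forms on a product $\cX\times\cY$ of finite-dimensional real vector spaces. Define the ranks $D$, $R$ and $R'$ as in Section \ref{sec:block}. Then $D\le RR'$.
\end{proposition}
\begin{proof}
We induct on $a+b$. There is nothing to prove if all the forms vanish. The three ranks are unchanged by an invertible linear substitution in the index $i$ or in the index $j$.

For $\bx\in\cX$, let $\bm C(\bx)$ be the matrix with rows $i$, columns $(\by,j)$ and entries $\omega_{ij}(\bx,\by)$. Choose $\bx_0$ to maximize its rank, call this rank $g\ge1$, and include $\bx_0$ in the spanning set of $\cX$. Let $h\ge1$ be the rank of the matrix with rows $j$, columns $(\by,i)$ and entries $\omega_{ij}(\bx_0,\by)$. After substitutions in $i$ and $j$, we may assume that
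\begin{equation}\label{eqn:slice}
\omega_{ij}(\bx_0,\cdot)=0\quad\text{if } i>g\text{ or }j>h .
\end{equation}
We claim that
\begin{equation}\label{eqn:corner}
\omega_{ij}=0\quad\text{if } i>g\text{ and }j>h .
\end{equation}
Take a nonsingular $g$-by-$g$ submatrix $\bm B$ of $\bm C(\bx_0)$, and border it with the row $i$ and a column $(\by,j)$. This row and this column of $\bm C(\bx_0)$ vanish by \eqref{eqn:slice}. The corresponding minor of $\bm C(\bx_0+t\bx)$ therefore equals $t\,\omega_{ij}(\bx,\by)\det\bm B+O(t^2)$. It is identically zero by the maximality of $g$, which proves \eqref{eqn:corner}.

Let $D_1,R_1,R_1'$ be the three ranks for the forms with $i>g$. Let $D_2,R_2,R_2'$ be those for the forms with $j>h$. Only $gh$ forms belong to neither family, so by induction
\[
D\le D_1+D_2+gh\le R_1R_1'+R_2R_2'+gh .
\]

If a set of rows of a matrix vanishes on a set of columns, then the rank of those rows plus the rank of those columns is at most the rank of the matrix. In the matrix defining $R'$, the rows with $i>g$ vanish on the columns with $j>h$, by \eqref{eqn:corner}. The rows with $\bx=\bx_0$ vanish on the same columns, by \eqref{eqn:slice}. In the matrix defining $R$, the rows with $\bx=\bx_0$ vanish on the columns with $i>g$. These three observations give
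\[
R_1'+R_2'\le R',\qquad g+R_2'\le R',\qquad h+R_1\le R .
\]
Since also $R_2\le R$, we conclude that
\[
D\le R_1(R'-R_2')+R\,R_2'+(R'-R_2')(R-R_1)=RR'.\qedhere
\]
\end{proof}

\end{document}
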